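# One Transductive Regret for Both Players: From Correlated Equilibria to Mixtures of Nash Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which equilibria are implied by small *transductive regret*, the regret against transducers that rewrite the learner's action sequence. The answer depends on whether the best transducer is chosen for the sampled actions (*realized regret*) or for their distribution (*expected regret*). For realized regret, no family that contains the swap rules and is learnable against adaptive adversaries excludes any correlated equilibrium. For expected regret, we construct a single learnable family, containing the swap rules, that does much more. In every two-player $N\times N$ game, if both players have sublinear regret against this same family, their empirical distribution approaches the convex hull of the Nash equilibria. Nothing is assumed about their algorithms, roles or learning speeds. For fixed accuracy, $N^2\,\mathrm{polylog}\,N$ rounds suffice. For our error measure, the exponent $2$ is optimal among guarantees that tolerate a factor of two in the regret. The family is exponentially large and our algorithm is not efficient. No such family exists for three players.

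## 1 Introduction

Regret bounds connect online learning to game theory. Each player meets a benchmark that can be met against any adversary, and the joint play then approaches an equilibrium, whichever algorithms are used. For internal or swap regret, the limit is the set of correlated equilibria [Foster and Vohra, 1997, Hart and Mas-Colell, 2000, Blum and Mansour, 2007]. Two lines of research bear on whether more can be obtained.

One line strengthens the benchmark. Greenwald and Jafari [2003] showed that linear memoryless modification rules lead to nothing finer than correlated equilibria. Nonlinear rules were studied by Stoltz and Lugosi [2007], Hazan and Kale [2007] and Piliouras et al. [2022], and history-dependent rules by Lehrer [2003] and Mohri and Yang [2014]. Mohri and Yang [2017] introduced transductive regret, where the rules are weighted finite-state transducers (WFSTs). They pointed to the associated *transductive equilibria* without determining what these are.

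The other line designs procedures that reach Nash equilibria, such as regret testing [Foster and Young, 2006, Germano and Lugosi, 2007] and responding to a shared calibrated forecast [Kakade and Foster, 2004, Foster and Hart, 2018]. These results give convergence of the day-to-day play, some for any number of players. However, they require every player to run the prescribed procedure.

This paper studies what a bound on transductive regret implies by itself. Section 3 shows that realized regret never refines correlated equilibrium, for any family that contains the swap rules and is learnable against adaptive adversaries. Section 4 develops tools for expected regret. Section 5 contains the main result: one learnable family, the same for both players and for all $N\times N$ games, whose regret controls the distance to mixtures of approximate Nash equilibria. Section 6 shows that its horizon is nearly optimal in $N$, in a sense made precise there, and that the result cannot hold for three players or for day-to-day play.

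## 2 Preliminaries and notation

Let $\Sigma=[N]$, $N\ge2$, be the set of actions and $\Delta$ the set of distributions over it. We write $\mathbf e_a$ for the point mass at $a$ and $d(p,q)=\frac12\|p-q\|_1$. In round $t\in[T]$, the learner selects $p_t\in\Delta$. An *adaptive* adversary, who knows the past and $p_t$, then selects $l_t\in[0,1]^N$, and an action $x_t\sim p_t$ is drawn.

**Rules and regret.** A *rule* $\tau$ maps each prefix $x_{1:t}$ to a distribution $\tau(x_{1:t})\in\Delta$. For a finite horizon, this is a stochastic WFST whose states are the prefixes. A rule *copies* when it outputs $\mathbf e_{x_t}$. The *swap rules* output $\mathbf e_{\varphi(x_t)}$ for a fixed $\varphi\colon\Sigma\to\Sigma$. Every family $\mathcal T$ will contain the rule that always copies, so regrets are nonnegative. The *realized* and *expected* regrets are

$$\mathrm{Reg}^{\rm real}=\sup_{\tau\in\mathcal T}\sum_{t=1}^T l_t\cdot\big(\mathbf e_{x_t}-\tau(x_{1:t})\big),\qquad \mathrm{Reg}=\sup_{\tau\in\mathcal T}\sum_{t=1}^T l_t\cdot\big(p_t-\mathbb E\,\tau(X_{1:t})\big).$$

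In the second formula, the sequences $(p_t)$ and $(l_t)$ are held fixed and the $X_t\sim p_t$ are fresh independent draws. For the swap rules, it is the usual swap regret. A family is *learnable* if some algorithm has regret $o(T)$ against every adaptive adversary.

Mohri and Yang [2017] average over the current action and, in their analysis, condition on the earlier ones. All three conventions agree when the $p_t$ are point masses. We do not otherwise study their intermediate convention.

**Games.** A two-player game is a pair of loss matrices $A,B\in[0,1]^{N\times N}$. A *play* is any sequence $(p_t,q_t)_{t\le T}$ of pairs of distributions, and it is *pure* if they are all point masses. The two players face the loss vectors $Aq_t$ and $Bp_t$. The empirical distribution is $\mu_T=\frac1T\sum_t p_tq_t^\top$. These notions extend directly to more players. A *correlated equilibrium* is a distribution over action profiles under which each player's action is optimal conditionally on that action.

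Define the gaps

$$g_1(p,q)=p^\top Aq-\min_a(Aq)_a,\qquad g_2(p,q)=q^\top Bp-\min_a(Bp)_a,\qquad g=g_1+g_2.$$

The Nash equilibria are the zeros of $g$. Let $\mathcal N$ be the convex hull of their product distributions. A sequence of Nash equilibria has zero expected regret against every family, so no regret bound can exclude a point of $\mathcal N$.

The *Nash error* of a play on a set $S$ of rounds is

$$\mathrm{Err}(S)=\min\Big\{\sum_{t\in S}g(p'_t,q'_t)+\frac12\Big\|\sum_{t\in S}\big(p_tq_t^\top-p'_tq_t'^\top\big)\Big\|_1\Big\}.$$

The norm is entrywise, and the minimum is over plays with $p'_t=p_t$ or $q'_t=q_t$ in each round. The error is subadditive over disjoint sets, and $\mathrm{Err}(S)\le\sum_{t\in S}g(p_t,q_t)\le2|S|$.

Suppose that $\mathrm{Err}([T])\le\delta T$. By Markov's inequality, in all but $\sqrt\delta\,T$ rounds some player uses its half of a profile with gap at most $\sqrt\delta$. Moreover, $\mu_T$ is within $\delta+\sqrt\delta$ of a mixture of such profiles. By compactness, $\mathrm{Err}([T])=o(T)$ implies that $\mu_T$ approaches $\mathcal N$.

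## 3 Realized transductive regret

We begin with a barrier that holds however large the family is.

**Theorem 1.** *Let $\mu$ be a correlated equilibrium of a game with $K$ players, $N$ actions each and losses in $[0,1]$. Let $\delta\in(0,1]$. Assume that the family $\mathcal T_i$ of each player satisfies one of the following:*

*(a) it contains the swap rules, and some algorithm has $\mathbb E\,\mathrm{Reg}^{\rm real}\le\delta T$ against every adaptive adversary;*

*(b) it lies in the convex hull of at most $e^{\delta T}$ rules.*

*Then there is a pure play with*

$$d(\mu_T,\mu)+\frac1T\sum_{i=1}^K\mathrm{Reg}^{\rm real}_i\le C_{K,N}\big(\delta^{1/8}+T^{-1/2}\big),$$

*where $C_{K,N}$ depends only on $K$ and $N$.*

The proof appears in Appendix A. An adversary can pin the learner near any given distribution while feeding it noise. The learner's actions then carry little information about the noise, which forces the family to have small Rademacher complexity on the resulting action sequences.

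Since small swap regret implies an approximate correlated equilibrium, case (a) shows that the limits of plays with small realized regret are exactly the correlated equilibria. A family of WFSTs on a fixed automaton with $s$ states that accepts every input lies in the convex hull of $N^{sN}$ rules. Case (b) therefore shows that such families, those of Mohri and Yang [2017], exclude no correlated equilibrium under any of the three conventions. Excluding one requires exponentially many rules.

## 4 Scheduled transductive regret

From here on, regret means expected regret. This section builds a family indexed by a *schedule*, which says how often the learner may update. It draws on three known ideas: separation of time scales [Leslie and Collins, 2003], the link between nonlinear regret or calibration and fixed points [Hazan and Kale, 2007, Foster and Hart, 2018], and sparse approximation of strategies [Althöfer, 1994, Lipton et al., 2003].

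### 4.1 Schedules and tests

Fix an integer $R\ge2$ and let

$$\epsilon=1/R,\qquad m=\lceil R^2\ln(2N)\rceil,\qquad J_1=4N^2R.$$

A *stage* with integer parameters $J\ge J_1$ and $b\ge Rm$ consists of $n=Jbm^R$ rounds, cut into $J$ equal *segments*. A *schedule* is a word $\pi\in\{0,\dots,R-1\}^J$. It cuts segment $j$ into *blocks* of length $bm^{\pi_j}$, grouped into *windows* of $m$ consecutive blocks. A sequence of distributions *follows* $\pi$ if it is constant on each block.

Rules see only samples, but they can test the distributions behind them. Let $U$ be a set of at most $L$ rounds, where $L\ge R^3$, and let $\mathcal C$ be a nonempty compact convex set of sequences $(r_t)_{t\in U}$ of distributions. A *test for $(\mathcal C,L)$* is a choice of vectors $v_t\in\{0,\epsilon,\dots,1\}^N$ for $t\in U$. It *fires* if

$$\sum_{t\in U}v_t(x_t)\ \ge\ \max_{r\in\mathcal C}\sum_{t\in U}v_t\cdot r_t+\epsilon L.$$

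### 4.2 The family of a schedule

Let $z_t$ be the empirical distribution of $x_{t-m+1},\dots,x_t$, where symbols preceding the stage are replaced by the symbol $1$. Let $\mathcal G$ be the set of $N\times N$ matrices with entries in $\{0,\epsilon,\dots,1\}$. Let $F$ consist of the following functions of these $m$ symbols, with ties broken in a fixed way:

- the swap functions;
- for each $M\in\mathcal G$, the *reply* function, which outputs an action $a$ minimizing $(Mz_t)_a$;
- for each $D\in\mathcal G$ and each matrix $C$ whose entries are multiples of $\epsilon$ in $[-1,2]$, the *minimax* function, which outputs a $y\in\Delta$ maximizing $\min_a(Cz_t-Dy)_a$.

Counting gives $\ln(|F|+1)\le2N^2\ln(4R)\le J_1$. The family $\mathcal T_\pi$ has three kinds of rules, each of which copies whenever no other output is specified.

1. **$m$-gram rules.** Choose $f\in F$ and a set $S$ of segments. Apply $f$ during $S$.
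2. **Tracking rules.** Choose a set $S$ of segments and one action per window. During $S$, output the action of the current window.
3. **Alarm rules.** Choose a segment boundary $s$, actions $a_{s+1},\dots,a_n$, and a test for $(\mathcal C_s,n)$, where $\mathcal C_s$ is the set of sequences on $[s]$ that follow $\pi$. If the test fires, output $a_t$ in every round $t>s$.

The alarm rules turn the schedule into a regret requirement. A player that strays from it is compared with every action sequence from then on.

### 4.3 Algorithm

Algorithm 1 applies, block by block, the standard combination of exponential weights and a fixed point [Stoltz and Lugosi, 2007, Gordon et al., 2008]. The fixed point exists by Brouwer's theorem.

---

**Algorithm 1:** SCHEDULEDTRANSDUCE$(\pi)$

Set $\eta=2J\sqrt m/n$. Set $G(f,S)=0$ for all $f\in F\cup\{*\}$ and $S\subseteq[J]$. For each block $u$, lying in segment $j$:

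1. Let $h_u(a)\propto\exp\big(-\sqrt{8\ln N/m}\,\sum_{u'}\bar l_{u'}(a)\big)$, where $u'$ ranges over the earlier blocks of the current window.
2. If $j\notin S$, let $\phi_{f,S}(p)=p$. Otherwise let $\phi_{*,S}(p)=h_u$ and, for $f\in F$, let $\phi_{f,S}(p)$ be the mean output of $f$ on $m$ independent draws from $p$.
3. With normalized weights $w(f,S)\propto e^{\eta G(f,S)}$, find $p\in\Delta$ such that $p=\sum_{f,S}w(f,S)\,\phi_{f,S}(p)$.
4. Play $p$ throughout $u$, and let $\bar l_u$ be the average loss vector on $u$.
5. Add $|u|\,\bar l_u\cdot(p-\phi_{f,S}(p))$ to each $G(f,S)$.

---

**Theorem 2.** *(i) Against every adversary, Algorithm 1 follows $\pi$ and has regret at most $3\epsilon n$ against $\mathcal T_\pi$.*

*(ii) Let $\pi^1$ and $\pi^2$ be schedules of the same stage that agree on a fraction $\alpha$ of the segments. In any two-player game, every play with regrets at most $\rho_1$ and $\rho_2$ against $\mathcal T_{\pi^1}$ and $\mathcal T_{\pi^2}$ satisfies*

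$$\mathrm{Err}([n])\le6(\rho_1+\rho_2)+140\epsilon n+2\alpha n.$$

The proof appears in Appendix B. On a segment where the schedules differ, the tracking rules force the faster player to respond nearly optimally. The minimax rules then force the slower player toward equilibrium strategies.

## 5 A common family for both players

Theorem 2 says nothing when the players have the same schedule. A common family must separate two players that have no identities, no verifiable random bits and no obligation to cooperate. We do this by deriving each player's schedule from its own past. Different pasts lead to nearly disjoint schedules. If the pasts are the same, each player's own actions reveal the strategies of its opponent, and a reply rule exploits them.

There are $R$ stages. Let $\Lambda=m^{R+2}$. Stage $k$ has parameters

$$J_k=J_1\Lambda^{k-1},\qquad b_k=Rm\Lambda^{R-k},$$

so all stages have the same length $n$. Cut stage $k$ into *cells* of length $b_k$. Let $U_k$ be the set of rounds in stages $1,\dots,k-1$.

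**Declarations.** Stage $k$ is preceded by a *declaration* of $n_k$ rounds, with $m$ rounds for each cell of $U_k$. These are ordinary rounds of play. We have $n_1=0$ and

$$n_k=m^{R+1}\sum_{k'<k}J_{k'}\le 2J_k/m\le\epsilon n.\tag{1}$$

The total horizon $T$ thus satisfies $Rn\le T\le(R+1)n\le4N^2m^{(R+1)^2}$.

A word $c\in\Sigma^{n_k}$ assigns $m$ symbols to each cell of $U_k$. Let $z^c_t$ be the empirical distribution of those assigned to the cell of round $t$. The pasts *described by* $c$ form the nonempty compact convex set

$$\mathcal D_c=\Big\{(r_t)_{t\in U_k}:\ \sum_{t\in U_k}\|M(r_t-z^c_t)\|_\infty\le3\epsilon T\ \text{ for all }M\in[0,1]^{N\times N}\Big\}.$$

**Schedules.** We assign a schedule $\pi_k(c)$ to each word so that the schedules of distinct words agree on at most a fraction $2\epsilon$ of the segments. This is the Gilbert–Varshamov argument. By Hoeffding's inequality, choosing one schedule rules out at most a fraction $e^{-2\epsilon^2J_k}$ of all schedules. Greedy selection therefore yields at least $e^{2\epsilon^2J_k}$ of them, which is at least $N^{n_k}$ by (1).

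**The family.** A *history alarm* for $c$ runs a test for $(\mathcal D_c,T)$. In stage $k$, it outputs a fixed action sequence if the test has fired, and copies otherwise. A *composite rule* selects, for every $k$ and $c$, either a rule of $\mathcal T_{\pi_k(c)}$ or a history alarm for $c$. It copies during declarations, and in each stage it applies the selection for the word it has just read. The family $\mathcal T^\star$ consists of the composite rules and the swap rules. It depends only on $N$ and $\epsilon$.

---

**Algorithm 2:** NASHTRANSDUCE

For $k=1,\dots,R$:

1. Find $c\in\Sigma^{n_k}$ such that $(p_t)_{t\in U_k}\in\mathcal D_c$.
2. Play the symbols of $c$ during the declaration.
3. Run SCHEDULEDTRANSDUCE$(\pi_k(c))$ during stage $k$.

---

**Theorem 3.** *Let $N,R\ge2$ and $\epsilon=1/R$. The family $\mathcal T^\star$ has horizon $T\le N^2\big(\ln(2N)/\epsilon\big)^{O(1/\epsilon^2)}$ and the following properties.*

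*(i) Algorithm 2 is well defined and deterministic, and its expected regret against $\mathcal T^\star$ is at most $4\epsilon T$ for every adaptive adversary.*

*(ii) In every two-player $N\times N$ game, every play satisfies*

$$\mathrm{Err}([T])\le6\,(\mathrm{Reg}_1+\mathrm{Reg}_2)+172\,\epsilon T,$$

*where both expected regrets are measured against $\mathcal T^\star$.*

The proof appears in Appendix C. Part (ii) holds for all plays, including those with false or randomized declarations and those that ignore the schedules. Repeating the construction removes the dependence on $\epsilon$ and $T$.

**Corollary 1.** *For each $N$, there is a family of rules on infinite sequences that contains the swap rules, is learnable for expected regret by a deterministic algorithm, and has the following property. In every two-player $N\times N$ game, the limit points of $\mu_t$, over all plays in which both players have expected regret $o(t)$, are exactly the points of $\mathcal N$.*

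## 6 Lower bounds

For fixed $\epsilon$, Theorem 3 uses $N^2\,\mathrm{polylog}\,N$ rounds. This is nearly optimal, even if the two players are given different families.

**Theorem 4.** *There is $\epsilon_0>0$ such that the following holds for each fixed $\delta>0$. Let $\mathcal T_1,\mathcal T_2$ be families with $N$ actions and horizon $T$, each admitting a deterministic algorithm with expected regret at most $\delta T$ against every adversary. Suppose that, in every $N\times N$ game, each play with both regrets at most $2\delta T$ has $\mathrm{Err}([T])\le\epsilon_0T$. Then $T\ge N^{2-o(1)}$.*

The proof appears in Appendix D. It uses the link between learning dynamics and communication [Conitzer and Sandholm, 2004, Hart and Mansour, 2010]. The family $\mathcal T^\star$ meets the hypothesis with $\delta=4\epsilon$ whenever $268\epsilon\le\epsilon_0$.

A polynomial running time is also unlikely. Given self-play of a learner for $\mathcal T^\star$, the linear programs $\min_pg(p,q_t)$ and $\min_qg(p_t,q)$ yield a profile with gap $O(\epsilon)$ for some $t$. For small constant $\epsilon$, finding such a profile requires superpolynomial time under the Exponential Time Hypothesis for PPAD [Rubinstein, 2016].

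Finally, the restrictions to two players and to mixtures are necessary.

**Proposition 1.** *Let $N=2$, and let $\mathcal T$ admit a deterministic algorithm with expected regret at most $\delta T$ against every adversary.*

*(i) A fixed three-player game has a play with all regrets at most $\delta T$ and $d(\mu_T,\mathcal N)\ge1/3$.*

*(ii) Matching pennies has a play with both regrets at most $\delta T$ and $g(p_t,q_t)\ge1/2$ in every round.*

*Proof.* (i) Players 1 and 2 lose $1$ when their actions differ, and player 3 loses $1$ when its action differs from that of player 1. Player 3 runs the algorithm. In each round, the other two pick a common action to which player 3 gives probability at most $1/2$. They incur no loss, hence no regret. The function $1_{x^1=x^2\ne x^3}-\frac12 1_{x^1\ne x^2}$ has mean at least $1/2$ under $\mu_T$. It has mean $0$ at every Nash equilibrium, since there either all three players agree or players 1 and 2 both mix uniformly. Its range has length $3/2$, which gives the bound.

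(ii) The matching player runs the algorithm. Its opponent picks the action it is least likely to play, which is a best response. ∎

## 7 Conclusion

Among learnable families that contain the swap rules, realized transductive regret always yields the correlated equilibria. Expected transductive regret can yield the convex hull of the Nash equilibria in two-player games, the smallest set any regret bound could yield, with one family for both players. Our horizon is nearly optimal in $N$ but exponential in $1/\epsilon^2$. We do not know whether a common family can achieve a polynomial dependence on $1/\epsilon$.

## A Proof of Theorem 1

Implicit constants depend only on $K$ and $N$. Fix a player $i$, and let $r$ be its marginal under $\mu$. Let $\sigma_1,\dots,\sigma_T$ be independent and uniform on $\{\pm1\}^N$. For a fixed $x\in\Sigma^T$, define

$$H(x,\sigma)=\sup_{\tau\in\mathcal T_i}\sum_t\sigma_t\cdot\big(\mathbf e_{x_t}-\tau(x_{1:t})\big),\qquad \mathfrak R(x)=\mathbb E_\sigma H(x,\sigma).$$

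We first construct a random pair of sequences $(x,\bar x)$ such that $\bar x$ is i.i.d. with law $r$ and

$$\mathbb E\,\mathfrak R(x)+\mathbb E\,|\{t:x_t\ne\bar x_t\}|=O(\delta^{1/8}T).\tag{2}$$

In case (b), take $x=\bar x$. Massart's finite class lemma gives $\mathfrak R(x)\le2\sqrt\delta\,T$. Steps 1 to 3 treat case (a).

**Step 1: pinning the learner.** Let $\gamma=\sqrt\delta$. Run the algorithm against

$$l_t=\tfrac12\mathbf 1+\tfrac14\sigma_t+\tfrac\gamma4(p_t-r)\in[0,1]^N,$$

and let $x$ be its action sequence. Averaging the constant rules with weights $r$ shows that the regret is at least $\sum_tl_t\cdot(\mathbf e_{x_t}-r)$. The mean of this sum is $\frac\gamma4\sum_t\mathbb E\|p_t-r\|_2^2$. Hence

$$\sum_t\mathbb E\|p_t-r\|_2^2\le4\gamma T.\tag{3}$$

The regret is also at least $H(x,\sigma)/4-\gamma T/2$, so $\mathbb E\,H(x,\sigma)\le6\gamma T$.

**Step 2: decoupling.** Let $\beta=\sqrt\gamma$ and $\tilde r=(1-\beta)r+\beta\mathbf 1/N$. Bounding the relative entropy by the $\chi^2$-divergence gives

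$$\mathrm{KL}(p_t\|\tilde r)\le\frac N\beta\|p_t-\tilde r\|_2^2\le\frac{2N}\beta\big(\|p_t-r\|_2^2+\beta^2\big).$$

Let $\omega$ be the algorithm's internal randomness, other than the draws of the $x_t$. Given $(\sigma,\omega,x_{1:t-1})$, the action $x_t$ has law $p_t$. By the chain rule and (3), the mutual information satisfies

$$I(x;\sigma)\le I(x;\sigma,\omega)\le\sum_t\mathbb E\,\mathrm{KL}(p_t\|\tilde r)\le10N\sqrt\gamma\,T.$$

We now argue as Russo and Zou [2016] and Xu and Raginsky [2017] do. Changing one $\sigma_t$ changes $H$ by at most $4$. For fixed $x$, the bounded differences inequality gives $\mathbb E_\sigma e^{\lambda(\mathfrak R(x)-H(x,\sigma))}\le e^{2\lambda^2T}$. By the Donsker–Varadhan inequality, for every $\lambda>0$,

$$\lambda\,\mathbb E\big[\mathfrak R(x)-H(x,\sigma)\big]\le I(x;\sigma)+2\lambda^2T.$$

Optimizing $\lambda$ gives $\mathbb E\,\mathfrak R(x)\le6\gamma T+\sqrt{8T\,I(x;\sigma)}=O(\delta^{1/8}T)$.

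**Step 3: coupling.** In each round, draw $\bar x_t$ together with $x_t$ from a maximal coupling of $r$ and $p_t$. Given the past, $\bar x_t$ has law $r$, so $\bar x$ is i.i.d. By (3) and the Cauchy–Schwarz inequality, the expected number of disagreements is $\sum_t\mathbb E\,d(p_t,r)\le\sqrt{N\gamma}\,T$. This proves (2).

**Step 4: the play.** Draw $T$ action profiles $(\bar x^1_t,\dots,\bar x^K_t)$ independently from $\mu$. For each player, use fresh randomness to draw $x^i$ from its conditional law given $\bar x^i$ in (2). The play is $(x^1,\dots,x^K)$. Let $Z$ be the number of rounds in which it differs from the drawn profile. Then $\mathbb EZ=O(\delta^{1/8}T)$, so $\mathbb E\,d(\mu_T,\mu)=O(\delta^{1/8}+T^{-1/2})$.

Let $l'_t$ be the loss vector of player $i$ against $\bar x^{-i}_t$, and let $\xi_t=l'_t-\mathbb E[l'_t\mid\bar x^i_t]$. Since $\mu$ is a correlated equilibrium, $\bar x^i_t$ minimizes the vector $\mathbb E[l'_t\mid\bar x^i_t]$. Therefore

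$$\mathrm{Reg}^{\rm real}_i\le H(x^i,\xi)+3Z.$$

Given $(\bar x^i,x^i)$, the vectors $\xi_t\in[-1,1]^N$ are independent and centered. Given also $\xi$, draw the $\sigma'_t\in\{\pm1\}^N$ independently with probabilities $2^{-N}(1+\sigma'_t\cdot\xi_t/N)$. Then $\sigma'_t$ has conditional mean $\xi_t/N$, while given only $(\bar x^i,x^i)$ the sequence $\sigma'$ is uniform. Since $H$ is convex and positively homogeneous in its second argument, Jensen's inequality gives $\mathbb E\,H(x^i,\xi)\le N\,\mathbb E\,\mathfrak R(x^i)$.

The claimed bound thus holds in expectation, and hence for some realization. ∎

## B Proof of Theorem 2

Let $M$ be an $N\times N$ matrix with entries in an interval of length $w$, and let $z$ be the empirical distribution of $m$ independent symbols. We will use

$$\|M(p-q)\|_\infty\le w\,d(p,q),\qquad \mathbb E\|M(z-\mathbb Ez)\|_\infty\le w\sqrt{\frac{\ln(2N)}{2m}}\le w\epsilon.\tag{4}$$

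The second bound is the maximal inequality for sub-Gaussian variables. Write $\mathrm{dist}(p,\mathcal C)=\min_{r\in\mathcal C}\sum_{t\in U}d(p_t,r_t)$.

**Lemma 1.** *Let the $X_t\sim p_t$ be independent. If $p\in\mathcal C$, every test for $(\mathcal C,L)$ fires with probability at most $\epsilon$. If $\mathrm{dist}(p,\mathcal C)\ge3\epsilon L$, some test fires with probability at least $1/2$.*

*Proof.* By Hoeffding's inequality, $\sum_tv_t(X_t)$ deviates from its mean by $\epsilon L$ in a given direction with probability at most $e^{-2\epsilon^2L}\le e^{-2R}\le\epsilon$. This proves the first claim.

For the second, recall that $d(p,r)=\max_{v\in[0,1]^N}v\cdot(p-r)$. The minimax theorem gives vectors $v_t\in[0,1]^N$ with $\sum_tv_t\cdot p_t\ge\max_{r\in\mathcal C}\sum_tv_t\cdot r_t+3\epsilon L$. Rounding them down to multiples of $\epsilon$ leaves a margin of $2\epsilon L$. The resulting test fires with probability at least $1-\epsilon$. ∎

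### B.1 The regret bound

By the fixed-point equation, the increments in line 5 of Algorithm 1 have mean zero under the weights $w$. They lie in $[-|u|,|u|]$, so by Hoeffding's lemma block $u$ multiplies $\sum_{f,S}e^{\eta G(f,S)}$ by at most $e^{\eta^2|u|^2/2}$. There are at most $e^{2J}$ pairs $(f,S)$, and $|u|\le n/(Jm)$. At the end of the stage,

$$G(f,S)\le\frac{2J}\eta+\frac{\eta n^2}{2Jm}=\frac{2n}{\sqrt m}\le2\epsilon n.$$

Call the sum defining the regret against one rule the *gain* of that rule.

The mean output of an $m$-gram rule equals $\phi_{f,S}(p)$ except in the first $m-1$ rounds of each block. There are at most $nm/b\le\epsilon n$ such rounds, so its gain is at most $3\epsilon n$.

Within a window, the $h_u$ are exponential weights run for $m$ steps. Their regret is at most $\sqrt{(m/2)\ln N}\le\epsilon m$ [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2]. A tracking rule therefore gains at most $G(*,S)+\epsilon n\le3\epsilon n$.

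The algorithm follows $\pi$, so by Lemma 1 an alarm rule gains at most $\epsilon n$. This proves (i).

### B.2 The equilibrium bound

**Lemma 2.** *Suppose that $(p_t)$ has regret at most $\rho$ against $\mathcal T_\pi$ for the losses $(l_t)$. Then there are a segment boundary $s$ and a sequence $r\in\mathcal C_s$ such that:*

*(a) $\sum_{t\le s}d(p_t,r_t)\le4\epsilon n$;*

*(b) $\sum_{t>s}\big(l_t\cdot p_t-\min_al_t(a)\big)\le2\rho$;*

*(c) $\sum_{t\le s}\mathbb E\|M(z_t-p_t)\|_\infty\le10w\epsilon n$ for every $M$ as in (4).*

*Proof.* Let $s$ be the last boundary with $\mathrm{dist}(p,\mathcal C_s)\le4\epsilon n$, and let $r$ attain this distance. This gives (a).

If $s=n$, (b) is trivial. Otherwise, one more segment adds at most $n/J\le\epsilon n$ to the distance, so $\mathrm{dist}(p,\mathcal C_s)>3\epsilon n$. Take the test given by Lemma 1, and let $a_t$ minimize $l_t$. The test is independent of the symbols after $s$. The gain of this alarm rule is therefore the firing probability times the sum in (b), which proves (b).

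For (c), the rounds among the first $m-1$ of a block contribute at most $w\epsilon n$. In any other round, $r$ is constant on $t-m+1,\dots,t$, and (4) gives

$$\mathbb E\|M(z_t-p_t)\|_\infty\le w\Big(\epsilon+d(p_t,r_t)+\frac1m\sum_{t'=t-m+1}^td(p_{t'},r_{t'})\Big).$$

By (a), these terms add up to at most $9w\epsilon n$. ∎

Now consider a play as in part (ii), and let $s_1,s_2$ be the boundaries that Lemma 2 assigns to the two players. The next lemma shows that it suffices for one player to respond nearly optimally.

**Lemma 3.** *For every union $S$ of segments,*

$$\mathrm{Err}(S)\le\sum_{t\in S}g_1(p_t,q_t)+3\rho_2+62\epsilon n.$$

*The same holds with the players exchanged.*

*Proof.* Let $S'=S\cap[s_2]$. By Lemma 2(b), $\mathrm{Err}(S\setminus S')\le\sum_{t\in S\setminus S'}g_1(p_t,q_t)+2\rho_2$.

On $S'$ we keep $q_t$ and replace $p_t$. For a matrix whose entries sum to zero, half the $\ell_1$-norm is the largest inner product with a matrix $W\in[0,1]^{N\times N}$. Since $g(\cdot,q)$ is convex, the minimax theorem gives one such $W$ with

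$$\mathrm{Err}(S')\le\sum_{t\in S'}\big(p_t^\top Wq_t+\psi(q_t)\big),\qquad\psi(q)=\min_{p\in\Delta}\big(g(p,q)-p^\top Wq\big).$$

Set $C=A+B^\top-W$ and $D=B^\top$. For all $p,q,y\in\Delta$,

$$g_1(p,q)+(q-y)^\top Bp-p^\top Wq=p^\top(Cq-Dy)-\min_a(Aq)_a.\tag{5}$$

Maximize (5) over $y$, minimize over $p$, and exchange the two operations on the right. This gives $\psi(q)=V(q)-\min_a(Aq)_a$, where $V(q)=\max_y\min_a(Cq-Dy)_a$. Substituting into (5), we get for every $y$

$$p^\top Wq+\psi(q)\le g_1(p,q)+(q-y)^\top Bp+\Big[V(q)-\min_a(Cq-Dy)_a\Big].\tag{6}$$

Round the entries of $C$ and $D$ to the nearest multiples of $\epsilon$, obtaining $C'$ and $D'$. Let $y_t$ be the output of the corresponding minimax function on the samples of player 2. The functions $y\mapsto\min_a(Cq_t-Dy)_a$ and $y\mapsto\min_a(C'z_t-D'y)_a$ differ by at most $\|C(z_t-q_t)\|_\infty+\epsilon$, and $y_t$ maximizes the second. The bracket in (6) at $(q_t,y_t)$ is thus at most $2\|C(z_t-q_t)\|_\infty+2\epsilon$.

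Sum (6) over $S'$ and take expectations. The middle terms form the gain of an $m$-gram rule of player 2, which is at most $\rho_2$. By Lemma 2(c) with $w=3$, the brackets contribute at most $62\epsilon n$. ∎

*Proof of (ii).* Let $s=\min(s_1,s_2)$. Split the segments in $[s]$ into $S_1$, where $\pi^1_j<\pi^2_j$; $S_2$, where $\pi^2_j<\pi^1_j$; and $S_0$, where the two are equal. Then $\mathrm{Err}(S_0)\le2\alpha n$.

In $S_1$, each window of player 1 lies inside a block of player 2. The sequence $r$ that Lemma 2 assigns to player 2 is therefore constant on that window. Consider the tracking rule that outputs a best response $a$ to this constant. Since $(Aq_t)_a-\min_{a'}(Aq_t)_{a'}\le2d(q_t,r_t)$,

$$\sum_{t\in S_1}g_1(p_t,q_t)\le\rho_1+8\epsilon n.$$

The symmetric bound holds on $S_2$. Add the rounds after $s$ to $S_i$, for a player $i$ with $s_i=s$. By Lemma 2(b), this increases the corresponding sum by at most $2\rho_i$. Applying Lemma 3 to both sets and using subadditivity completes the proof. ∎

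## C Proofs of Theorem 3 and Corollary 1

### C.1 The regret bound

We first show that line 1 of Algorithm 2 has a solution. The algorithm's distribution is constant on each cell. Form $c$ at random by drawing $m$ independent symbols from the distribution of each cell.

For $M\in\mathcal G$, the sum $\sum_{t\in U_k}\|M(p_t-z^c_t)\|_\infty$ has mean at most $\epsilon T$ by (4). The contributions of the cells are independent, and each lies between $0$ and the length of the cell, which is at most $b_1$. By Hoeffding's inequality, the sum exceeds $2\epsilon T$ with probability at most

$$e^{-2\epsilon^2T/b_1}\le e^{-2J_1}<1/|\mathcal G|,$$

where we used $T/b_1\ge J_1m^R\ge J_1R^2$. Some word $c$ therefore keeps the sum at most $2\epsilon T$ for all $M\in\mathcal G$. Rounding an arbitrary $M\in[0,1]^{N\times N}$ to $\mathcal G$ changes the sum by at most $\epsilon T$. Hence $(p_t)_{t\in U_k}\in\mathcal D_c$.

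In each stage, a rule of $\mathcal T_{\pi_k(c)}$ gains at most $3\epsilon n$ by Theorem 2(i), and a history alarm gains at most $\epsilon n$ by Lemma 1. A composite rule thus gains at most $3\epsilon T$. A swap rule acts as an $m$-gram rule in each stage, and by (1) it gains at most $\epsilon T$ during the declarations. This proves (i).

### C.2 The equilibrium bound

The following lemma handles players who mirror each other. Like Lemma 3, it holds for any two schedules.

**Lemma 4.** *In the setting of Theorem 2(ii),*

$$\mathrm{Err}([n])\le3(\rho_1+\rho_2)+83\epsilon n+2\sum_{t\le n}\|A(p_t-q_t)\|_\infty.$$

*Proof.* Let $A'\in\mathcal G$ be a nearest rounding of $A$. Let $a_t$ be the output of its reply function on the samples of player 1. Then

$$(Aq_t)_{a_t}-\min_a(Aq_t)_a\le2\|Aq_t-A'z_t\|_\infty\le2\|A(q_t-p_t)\|_\infty+2\|A(p_t-z_t)\|_\infty+\epsilon.$$

Apply this rule on $[s_1]$ together with Lemma 2(c), and use Lemma 2(b) on the remaining rounds. This gives

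$$\sum_{t\le n}g_1(p_t,q_t)\le3\rho_1+21\epsilon n+2\sum_{t\le n}\|A(p_t-q_t)\|_\infty.$$

Lemma 3 completes the proof. ∎

Fix an arbitrary play. Let $\rho_{i,k}(c)\ge0$ be the largest gain for player $i$ in stage $k$ among the rules available for the word $c$. The sampled declaration is independent of the symbols sampled in the stages, and a composite rule makes a separate selection for each $(k,c)$. Hence

$$\mathrm{Reg}_i\ge\sum_k\sum_c\Pr[\text{player $i$'s $k$-th declaration is }c]\;\rho_{i,k}(c).$$

Let $c_{i,k}$ minimize $\rho_{i,k}(\cdot)$, and write $\rho_{i,k}$ for the minimum. Then $\sum_k\rho_{i,k}\le\mathrm{Reg}_i$. In stage $k$, player $i$ has regret at most $\rho_{i,k}$ against both $\mathcal T_{\pi_k(c_{i,k})}$ and the history alarms for $c_{i,k}$.

Call stage $k$ *tied* if $c_{1,k}$ and $c_{2,k}$ are the same word $c$, and both players' sequences on $U_k$ are at distance less than $3\epsilon T$ from $\mathcal D_c$. Stage 1 is tied, since its declaration and its past are empty. Let $k^*$ be the last tied stage.

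**Stages after $k^*$.** If $c_{1,k}\ne c_{2,k}$, Theorem 2(ii) applies with $\alpha\le2\epsilon$. The error of the stage is then at most

$$6(\rho_{1,k}+\rho_{2,k})+144\epsilon n.\tag{7}$$

Otherwise the words coincide, and some player $i$ is at distance at least $3\epsilon T$ from $\mathcal D_c$. By Lemma 1, some test fires with probability at least $1/2$. The history alarm that combines it with best responses shows that $g_i$ sums to at most $2\rho_{i,k}$ over the stage. Lemma 3 again gives (7).

**Stages before $k^*$.** These make up $U_{k^*}$. Let $c$ be the common word of stage $k^*$. By (4) and the definition of $\mathcal D_c$,

$$\sum_{t\in U_{k^*}}\|A(p_t-z^c_t)\|_\infty\le6\epsilon T,$$

and the same holds for $q_t$. Thus $\sum_{t\in U_{k^*}}\|A(p_t-q_t)\|_\infty\le12\epsilon T$. By Lemma 4, the total error of these stages is at most the sum of their bounds (7), plus $24\epsilon T$.

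**Remaining rounds.** Stage $k^*$ has $n\le\epsilon T$ rounds, and the declarations have at most $\epsilon T$ rounds in all. Their error is at most $4\epsilon T$.

Since $Rn\le T$, adding the three contributions gives $6(\mathrm{Reg}_1+\mathrm{Reg}_2)+172\epsilon T$. This proves (ii). ∎

### C.3 Proof of Corollary 1

Divide time into consecutive runs of the construction, with parameters $R_1\le R_2\le\cdots$ tending to infinity. Repeat each value often enough that the length of a run is a vanishing fraction of the time preceding it. The family consists of all concatenations of one rule per run, so it contains the swap rules.

Restarting Algorithm 2 in each run gives regret $o(t)$, because the unfinished run at time $t$ has length $o(t)$.

For any play, the regret at time $t$ is at least the sum of the regrets of the completed runs, since a rule may copy in the unfinished one. Theorem 3(ii) and subadditivity give $\mathrm{Err}([t])\le6(\mathrm{Reg}_1+\mathrm{Reg}_2)+o(t)$. If both regrets are $o(t)$, all limit points of $\mu_t$ therefore lie in $\mathcal N$.

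Conversely, each point of $\mathcal N$ is a finite mixture of Nash equilibria. Playing them with the corresponding frequencies has zero regret. ∎

## D Proof of Theorem 4

We use Theorem 1 of Göös and Rubinstein [2018]. It states that there is $\epsilon_1>0$ such that, when each of two parties holds one matrix of an $N\times N$ game with entries in $[0,1]$, finding an $\epsilon_1$-approximate Nash equilibrium has randomized communication complexity $N^{2-o(1)}$. A profile with $g\le\epsilon_1$ is such an equilibrium. Set $\epsilon_0=\epsilon_1/20$ and $\zeta=\epsilon_1/40$. We may assume that $T\le N^2$.

The parties run the two algorithms. In each round, each party sends $\lceil2\ln(40NT)/\delta^2\rceil$ independent samples of its strategy. Each then feeds its algorithm the loss vector computed from the samples it receives. By Hoeffding's inequality, with probability at least $9/10$ all these vectors are within $\delta/2$ of the true ones in every coordinate. On this event the true regrets are at most $2\delta T$, so $\mathrm{Err}([T])\le\epsilon_0T$.

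The parties next select a uniformly random round $t$. With conditional probability at least $9/10$, one of $p_t,q_t$ belongs to a profile with gap at most $10\epsilon_0=\epsilon_1/2$. They look for that profile as follows.

1. Player 2 sends a distribution $\tilde q$ with $d(\tilde q,q_t)\le\zeta$.
2. Player 1 sends $A\tilde q$ with entrywise precision $\zeta$. Player 2 can now evaluate $g(\cdot,\tilde q)$ within $2\zeta$.
3. Player 2 minimizes this estimate and sends a distribution $\tilde p$ within distance $\zeta$ of the minimizer.

Moving one strategy by $\zeta$ changes $g$ by at most $3\zeta$. If $q_t$ belongs to a profile with gap at most $\epsilon_1/2$, it follows that $g(\tilde p,\tilde q)\le\epsilon_1/2+10\zeta$.

The parties repeat these steps with their roles exchanged. They then report their gaps at both candidates with precision $\zeta$ and output the candidate with the smaller reported total. With probability at least $4/5$, its gap is at most $\epsilon_1/2+14\zeta<\epsilon_1$.

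The protocol uses $O(\delta^{-2}T\log^2N+N\log N)$ bits. For fixed $\delta$, this forces $T\ge N^{2-o(1)}$. ∎
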